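# Competing Prediction Algorithms Need No More Data Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several firms offer predictions to the same users, the value of each predictor depends on all the others, and all of them are fitted to data. Ben-Porat and Tennenholtz showed that an approximate pure Nash equilibrium of such a market can be learned from a sample whose size grows with the *sum* of the players' pseudo-dimensions. We determine the sample complexity of this task up to a constant factor. For any number of players, $\Theta\big((d_{\max}+\log(1/\delta))/\epsilon^2\big)$ examples are necessary and sufficient for finding an $\epsilon$-equilibrium with probability $1-\delta$, where $d_{\max}$ is the *largest* pseudo-dimension. This is the rate of a single agnostic learner. Solving the empirical game does not attain it, since all of its pure equilibria may overfit. Our optimal algorithm uses exhaustive search, so we also give a polynomial-time algorithm, based on better-response oracles, whose sample size does not depend on the number of players.

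## 1 Introduction

A firm that sells predictions learns about its users from data. When the firm is alone, learning theory tells us how much data it needs. In a market, however, a user is worth less to the firm when its rivals also serve him well. The firm's objective then depends on the rivals' predictors, and their statistical errors may accumulate in its own decision.

Ben-Porat and Tennenholtz [5, 6] modeled this situation as a game. Each of $N$ players picks a predictor from her own class, of pseudo-dimension $d_i$. Each user divides one unit of revenue among the players whose predictions he accepts. Their main result is that better-response dynamics on a sample of size

$$O\left(\frac{d_\Sigma}{\epsilon^2}\log\frac{d_\Sigma}{\epsilon^2}+\frac1{\epsilon^2}\log\frac N\delta\right),\qquad d_\Sigma=\sum_{i=1}^N d_i, \tag{1}$$

reach an $\epsilon$-pure Nash equilibrium ($\epsilon$-PNE) of the population game with probability $1-\delta$. Under this bound every entrant increases the data requirement of the whole market. This raises two questions:

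- Must the sample grow with the number of players?
- Is learning an equilibrium statistically harder than learning one predictor?

We answer both in the negative. We first show that a sample of size independent of $N$ lets us set aside all but a bounded number of players, by crowding the users whom they could serve. We then show that near an approximate equilibrium, the effect of $k$ simultaneous deviations on the game's potential can be estimated with an error that grows roughly like $\sqrt k$. Finally, we charge the players a small artificial cost for switching strategies. The cost of $k$ switches is linear in $k$, so it outweighs the estimation error. This confines the search to smaller and smaller neighborhoods, and the sample sizes of the stages form a convergent series.

**Related work.** The closest work is [5] and its published version [6], which contain the model, the potential argument and the bound (1). We know of no better bound for this problem. Jagadeesan et al. [13] study welfare in a related market. Einav and Rosenfeld [9] study the classification version of the game, including its best responses and market structure. Areyan Viqueira et al. [4] learn equilibria of general simulation-based games through uniform convergence of the payoffs. Section 4 shows that uniform convergence cannot remove $d_\Sigma$ from (1).

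Our switching costs adapt an idea from optimization. Perturbing an objective by a distance is the basis of Ekeland's variational principle [10], and Borwein and Preiss [7] use a series of penalties centered at successive near-optimizers. Allen-Zhu [1] and Foster et al. [11] use such *recursive regularization* to find stationary points in stochastic convex optimization. We use it with the Hamming distance between profiles and without convexity. We also use the standard construction of a cover from the patterns a class induces on a sample (see, e.g., [2]).

**Our contribution.** Our main result, Theorem 1, replaces (1) by

$$O\left(\frac{d_{\max}+\log(1/\delta)}{\epsilon^2}\right).$$

The sum becomes a maximum, the logarithmic factor disappears, and no dependence on $N$ remains. The algorithm is centralized and is not polynomial-time.

Second, Theorem 2 keeps the computational model of [5, 6]. With the same oracles, it finds an $\epsilon$-PNE in polynomial time from $\tilde O\big((d_{\max}+\log(1/\delta))/\epsilon^3\big)$ examples.

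Third, we show that Theorem 1 is optimal for every $N$, and that equilibria of the empirical game can fail to generalize on samples of size $\Omega(d_\Sigma/\epsilon^2)$.

## 2 Problem definition

We fix notation and state the published results used in the upper bounds. All constants, including those hidden by $O(\cdot)$, are absolute. We make the usual measurability assumptions.

**Game theory.** Player $i\in[N]$ has a nonempty strategy space $\mathcal H_i$ and a payoff $\pi_i$ defined on $\mathcal H=\prod_i\mathcal H_i$. A profile $\mathbf h$ is *$\gamma$-stable on* $A\subseteq[N]$ if
$$\pi_i(h_i',\mathbf h_{-i})\le\pi_i(\mathbf h)+\gamma\qquad\text{for all } i\in A,\ h_i'\in\mathcal H_i .$$
An *$\epsilon$-PNE* is a profile that is $\epsilon$-stable on $[N]$, and a *PNE* is a $0$-PNE.

Let $\rho(\mathbf h,\mathbf g)=|\{i:h_i\ne g_i\}|$. The ball $\mathcal B_A(\mathbf g,k)$ consists of the profiles $\mathbf h$ that agree with $\mathbf g$ outside $A$ and satisfy $\rho(\mathbf h,\mathbf g)\le k$.

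**Learning theory.** The pseudo-dimension $\mathrm{Pdim}(\mathcal U)$ of a real-valued class is the VC dimension of the sets $\{(z,r):u(z)>r\}$, $u\in\mathcal U$. By the Sauer–Shelah lemma, a class of VC dimension at most $v$ induces at most $(em/v)^v$ patterns on $m\ge v\ge1$ points. We write $\mathbb Eu$ for a population mean and $\mathbb E_{\mathcal S}u$ for the mean over an i.i.d. sample $\mathcal S$.

**Fact 1** (Li, Long and Srinivasan [14])**.** *Let $\mathcal U$ be a class of $[0,1]$-valued functions with $\mathrm{Pdim}(\mathcal U)\le V$, where $V\ge1$, and let $\alpha,\nu,\beta\in(0,1]$. If*
$$|\mathcal S|\ge\frac{c}{\alpha^2\nu}\left(V\ln\frac e\nu+\ln\frac1\beta\right)$$
*for a suitable constant $c$, then with probability at least $1-\beta$ every $u\in\mathcal U$ satisfies $|\mathbb E_{\mathcal S}u-\mathbb Eu|\le\alpha(\nu+\mathbb E_{\mathcal S}u+\mathbb Eu)$.*

### 2.1 Model

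The model is that of [5, 6]. A user $z=(x,y,t)\in\mathcal Z$ consists of an instance, a real label and a tolerance, and is drawn from an unknown distribution $\mathcal D$. A strategy is a real-valued function $h$ of the instance. It *satisfies* the users in
$$F(h)=\{(x,y,t):|h(x)-y|\le t\}.$$
Let $n(z;\mathbf h)=|\{i:z\in F(h_i)\}|$. Player $i$ receives $w_i(z;\mathbf h)=1/n(z;\mathbf h)$ from user $z$ if $z\in F(h_i)$, and $0$ otherwise. Her payoff is $\pi_i(\mathbf h)=\mathbb E\,w_i(z;\mathbf h)$. In particular, $\sum_i\pi_i(\mathbf h)\le1$. The *empirical game* replaces $\mathcal D$ by the uniform distribution on a sample $\mathcal S$, and we mark its quantities by a superscript $\mathcal S$.

Let $H(k)=\sum_{j=1}^k1/j$, and define
$$\phi(z;\mathbf h)=H(n(z;\mathbf h)),\qquad\Phi(\mathbf h)=\mathbb E\,\phi(z;\mathbf h).$$
This is Rosenthal's potential [15]. When player $i$ alone changes her strategy, $\phi$ and $w_i$ change by the same amount at every $z$, and hence so do $\Phi$ and $\pi_i$. Since $H$ is increasing and subadditive,
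$$|\phi(z;\mathbf h)-\phi(z;\mathbf g)|\le H(\rho(\mathbf h,\mathbf g)).\tag2$$

Let $d_i=\mathrm{Pdim}(\mathcal H_i)<\infty$ and $d_{\max}=\max\{1,d_1,\dots,d_N\}$. Put $\mathcal F_i=\{F(h):h\in\mathcal H_i\}$.

**Fact 2** ([6, Lemma 3.1])**.** $\mathrm{VCdim}(\mathcal F_i)\le10d_i$.

Throughout, $\epsilon,\delta\in(0,1)$, and
$$v=10d_{\max},\qquad\kappa=v+\ln(1/\delta),\qquad L=\lceil\log_2(1/\epsilon)\rceil .$$

## 3 Meta algorithm and analysis

The algorithm has two phases.

- *Screening* finds a profile $\mathbf g$ and a set $A$ of active players. No player outside $A$ can earn more than $\epsilon$, even after $K$ players abandon $\mathbf g$.
- *Stabilization* changes at most $K$ strategies and reaches a profile that is $\epsilon$-stable on $A$.

The number $K$ comes from a schedule that depends only on $\epsilon$. Let $\Delta_0=\epsilon/2$, and for $j\ge1$ let
$$\Delta_j=2^{j-1}\epsilon,\qquad\lambda_j=\frac{\epsilon}{4j^2},\qquad k_j=2^{j+1}j^2 .$$
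These are the optimality gap, the switching cost and the search radius of stage $j$. They satisfy
$$\lambda_jk_j=\Delta_j,\qquad\sum_{j\ge1}\lambda_j\le\frac\epsilon2,\qquad\sum_{j\ge1}\frac1{k_j}\le\frac12.\tag3$$
Let $J$ be the least positive integer with $\Delta_J\ge H(k_J)$, and set
$$K=\sum_{j=1}^Jk_j,\qquad T=K+\lceil2/\epsilon\rceil .$$
Since $\Delta_j\ge2^{j-1-L}$ and $H(k_j)=O(j)$, we have $J=O(L)$ and $\ln T=O(L)$. The lemmas of this section are proved in Appendix A.

### 3.1 Screening the players

With a sample of size independent of $N$, we cannot take a union bound over the players. We use congestion instead: if very many players can serve the same users, then a random choice of strategies makes those users nearly worthless.

For a sufficiently large constant $C_0\ge1$, set
$$\theta=\frac\epsilon{10},\qquad m_0=\left\lceil\frac{C_0\kappa}{\epsilon^2}\right\rceil,\qquad R=\left(\frac{em_0}v\right)^v,\qquad\Lambda=\left\lceil\frac{64RT}{\theta\delta}\right\rceil .$$

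> **Algorithm 1: Screen**
>
> 1. Draw independent samples $U_1,U_2,U_3$ of size $m_0$.
> 2. For each player $i$ and each $s\in\{1,2\}$, use $U_s$ alone to form a list $\mathcal C_i^s\subseteq\mathcal H_i$ with one strategy for each pattern of $\mathcal F_i$ on $U_s$. Let $\mathcal C_i=\mathcal C_i^1\cup\mathcal C_i^2$ and $E_i=\bigcup_{h\in\mathcal C_i}F(h)$.
> 3. Let $W$ be the set of users who lie in fewer than $\Lambda$ of $E_1,\dots,E_N$. Let $A$ be the set of players $i$ for whom $E_i\cap W$ contains a point of $U_3$.
> 4. Choose $g_i$ uniformly from $\mathcal C_i$, independently for each $i$. Return $(\mathbf g,A)$.

**Lemma 1.** *There is a constant $c_0$ such that the output of Algorithm 1 always satisfies*
$$\ln(|A|+1)\le c_0\kappa L.\tag4$$
*With probability at least $1-\delta/2$, every $i\notin A$ and every $h\in\mathcal H_i$ satisfy*
$$\mathcal D\big(\{z\in F(h):n(z;\mathbf g)<T\}\big)\le\epsilon/2.\tag5$$

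### 3.2 Local uniform convergence

A direct union bound over $A$ would lose a factor of $L$. To avoid this, observe that the $r$-th largest payoff is at most $1/r$. At a stable profile, a player with a small payoff also has only low-paying deviations, so her effect on the potential has small variance.

**Lemma 2.** *There is a constant $C_1$ with the following property. Fix a set $A$ satisfying (4), an integer $k\ge1$, a profile $\mathbf g$ that is $k\epsilon$-stable on $A$, and $0<\eta\le k\epsilon$. If $|\mathcal S|\ge C_1\kappa k\ln^8(ek)/\eta^2$, then with probability at least $1-\delta/k$,*
$$\sup_{\mathbf h\in\mathcal B_A(\mathbf g,k)}\left|\big(\Phi^{\mathcal S}(\mathbf h)-\Phi^{\mathcal S}(\mathbf g)\big)-\big(\Phi(\mathbf h)-\Phi(\mathbf g)\big)\right|\le\eta .$$

### 3.3 Stabilization by switching costs

Suppose a profile is within $\Delta_j$ of maximizing some objective. If we charge $\lambda_j$ for each player who leaves it, then no profile at distance more than $k_j$ improves on it. Within that distance, Lemma 2 lets us halve the gap. We repeat this step and keep all earlier charges. By (3), the charges distort any unilateral gain by at most $\epsilon/2$.

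> **Algorithm 2: Stabilize$(\mathbf g,A)$**
>
> 1. Set $\mathbf g^J=\mathbf g$.
> 2. For $j=J,J-1,\dots,1$, draw a fresh sample $\mathcal S_j$ of size $m_j=\lceil16C_1\kappa k_j\ln^8(ek_j)/\Delta_j^2\rceil$, and choose
> $$\mathbf g^{j-1}\in\operatorname*{arg\,max}_{\mathbf h\in\mathcal B_A(\mathbf g^j,k_j)}\Big\{\Phi^{\mathcal S_j}(\mathbf h)-\sum_{s=j}^J\lambda_s\,\rho(\mathbf h,\mathbf g^s)\Big\}.$$
> 3. Return $\mathbf g^0$.

Each maximum is attained because the objective takes finitely many values. The costs are internal to the algorithm, and stability always refers to the original payoffs.

**Lemma 3.** *Let $\mathbf g$ be any profile and let $A$ satisfy (4). Algorithm 2 draws $O(\kappa/\epsilon^2)$ examples and returns a profile in $\mathcal B_A(\mathbf g,K)$. With probability at least $1-\delta/2$, this profile is $\epsilon$-stable on $A$.*

### 3.4 Learning an $\epsilon$-PNE at the optimal rate

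**Theorem 1.** *For every $N$, all classes $\mathcal H_1,\dots,\mathcal H_N$ of finite pseudo-dimension and every $\mathcal D$, Algorithm 1 followed by Algorithm 2 draws*
$$O\left(\frac{d_{\max}+\ln(1/\delta)}{\epsilon^2}\right)$$
*examples and returns an $\epsilon$-PNE with probability at least $1-\delta$.*

*Proof.* Each phase draws $O(\kappa/\epsilon^2)$ examples. The conclusions of Lemmas 1 and 3 hold together with probability at least $1-\delta$. In that event the output $\mathbf h$ is $\epsilon$-stable on $A$.

Let $i\notin A$ and $h_i'\in\mathcal H_i$. By (5), users with $n(z;\mathbf g)<T$ contribute at most $\epsilon/2$ to $\pi_i(h_i',\mathbf h_{-i})$. Every other user $z\in F(h_i')$ has
$$n(z;h_i',\mathbf h_{-i})\ge n(z;\mathbf h)\ge T-K\ge2/\epsilon,$$
so these users also contribute at most $\epsilon/2$. Hence $\pi_i(h_i',\mathbf h_{-i})\le\epsilon\le\pi_i(\mathbf h)+\epsilon$. ∎

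Algorithm 2 searches over joint deviations, whereas [5, 6] use only *better-response oracles*. Given $\gamma$, a profile and a sample, the oracle of a player runs in polynomial time. It returns a strategy that raises her empirical payoff by at least $\gamma$, or reports that there is none. The dependence on $N$ can be removed in this model too.

**Theorem 2.** *There is an algorithm that draws $O\big((d_{\max}+\ln(1/\delta))L^4/\epsilon^3\big)$ examples, makes $O(NL/\epsilon)$ oracle calls, runs in time $\mathrm{poly}(N,d_{\max},1/\epsilon,\ln(1/\delta))$, and returns an $\epsilon$-PNE with probability at least $1-\delta$.*

The algorithm and its analysis are in Appendix C.

## 4 Limits of learnability

We first record that Theorem 1 is tight. This follows from the classical lower bound for one learner.

**Proposition 1.** *For all $N,d\ge1$ there are classes with $d_{\max}=d$ such that, for $\epsilon,\delta$ below an absolute constant, any algorithm that returns an $\epsilon$-PNE with probability $1-\delta$ under every $\mathcal D$ needs $\Omega\big((d+\ln(1/\delta))/\epsilon^2\big)$ examples.*

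One might hope to obtain Theorem 1 from a sharper analysis of the empirical game. The next example rules this out. Many small players each overfit slightly, and together they mislead one large player.

**Example 1.** Let $N\ge2$, $d\ge1$, $q=(N-1)d$, $\epsilon\le1/56$ and $b=(3-8\epsilon)/7$. All tolerances equal $1/2$. With probability $b$ the user has $x=y=0$. Otherwise $(x,y)$ is uniform on $[q]\times\{0,1\}$.

Partition $[q]$ into blocks of size $d$, one for each player $i\ge2$. Such a player predicts $0$ or $1$, as she wishes, at each instance of her block, and predicts $2$ elsewhere. Player 1 has two strategies. The *broad* one predicts $1/2$ on $[q]$ and $2$ at $0$. The *narrow* one predicts $2$ on $[q]$ and $0$ at $0$. Thus $d_{\max}=d$ and $d_\Sigma=q+1$.

Whatever the others do, the broad strategy earns $\frac34(1-b)=b+2\epsilon$ and the narrow one earns $b$.

**Proposition 2.** *In Example 1, let $q\le m\le q/(56\epsilon)^2$. With probability at least $1-e^{-q/1568}$ over $\mathcal S\sim\mathcal D^m$, no PNE of the empirical game is an $\epsilon$-PNE of the population game.*

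Uniform convergence of the payoffs to within $\epsilon/2$ would make every empirical PNE an $\epsilon$-PNE, so it also fails in this range. Both propositions are proved in Appendix B.

## 5 Discussion

In the worst case, a market of any size needs only a constant factor more data than its most complex participant. Our upper bounds use the predictors only through the VC dimension of the classes $\mathcal F_i$. They therefore also hold for the classification markets of [9], with $F(h)=\{(x,y):h(x)=y\}$ and $v\ge1$ any bound on these dimensions.

We leave open whether the rate of Theorem 1 can be attained in polynomial time with better-response oracles. In that model one can use the smaller of (1) and the bound of Theorem 2. For constant $\delta$, the latter is smaller once $d_\Sigma/d_{\max}$ exceeds $1/\epsilon$, up to logarithmic factors.

## A Omitted proofs from Section 3

We use two standard claims, proved in Appendix B.

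**Claim A.1.** *Let $\mathcal U,V,\beta$ be as in Fact 1. Each of the following holds with probability at least $1-\beta$.*

*(a) Suppose $0<\eta\le p\le1$ and $\mathbb Eu\le p$ for all $u\in\mathcal U$. Then $O\big(\sqrt p\,(V+\ln(1/\beta))/\eta^2\big)$ examples ensure $|\mathbb E_{\mathcal S}u-\mathbb Eu|\le\eta$ for all $u\in\mathcal U$.*

*(b) Suppose $0<\eta\le1$. Then $O\big((V\ln(e/\eta)+\ln(1/\beta))/\eta\big)$ examples ensure $\mathbb Eu\le\eta$ for all $u\in\mathcal U$ with $\mathbb E_{\mathcal S}u=0$.*

**Claim A.2.** *Let $k\ge1$, and let $\mathcal U$ be a union of $Q$ classes. Suppose each is obtained by applying a fixed function to $z$ and to the indicators at $z$ of at most $k$ sets, where each set ranges over a class of VC dimension at most $v$. Then $\mathrm{Pdim}(\mathcal U)\le6(\ln Q+kv\ln(2k))$.*

### Proof of Lemma 1

*Step 1: Parameters.* Let $\eta=\theta^{3/2}/2$ and $\beta=\theta\delta/(16\Lambda)$. The function $x\mapsto x\ln(em_0/x)$ increases on $(0,m_0]$, and $v\le\kappa\le m_0$. Hence $\ln R\le\kappa\ln(2eC_0/\epsilon^2)$. Together with $\ln T=O(L)$, this gives
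$$\ln\Lambda\le\ln(1/\beta)=O\big(\kappa(L+\ln C_0)\big),$$
where the hidden constant does not depend on $C_0$.

By Claim A.2, the indicators of the sets $f\setminus f'$, for $f,f'\in\mathcal F_i$, form a class of pseudo-dimension $O(v)$. For this class, Claim A.1(b) with the above $\eta$ and $\beta$ requires
$$O\big(\kappa(L+\ln C_0)\epsilon^{-3/2}\big)=O\big(\kappa(1+\ln C_0)\epsilon^{-2}\big)$$
examples, because $L\sqrt\epsilon=O(1)$. Fix $C_0$ so large that $m_0$ exceeds both this number and $\ln(1/\beta)/\theta$.

Each point of $U_3$ puts fewer than $\Lambda$ players into $A$. Thus $|A|\le\Lambda m_0$, which proves (4).

For $s\in\{1,2\}$, let $E_i^s=\bigcup_{h\in\mathcal C_i^s}F(h)$, and let $W^s$ be the set of users in fewer than $\Lambda$ of $E_1^s,\dots,E_N^s$. Every $f\in\mathcal F_i$ agrees on $U_s$ with $F(h)$ for some $h\in\mathcal C_i^s$. So for each *fixed* player $i$, with probability at least $1-\beta$,
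$$\mathcal D(f\setminus E_i^s)\le\eta\qquad\text{for all }f\in\mathcal F_i.\tag6$$

*Step 2: From one player to all players.* Fix $s$ and a set $Y\subseteq\mathcal Z$ that does not depend on $U_s$. We show that with probability at least $1-\delta/8$ there is $Y'\subseteq Y$, determined by $Y$ and $U_s$, such that
$$\mathcal D(Y')\le\sqrt\theta\,\mathcal D(Y),\qquad\mathcal D\big((f\setminus E_i^s)\cap W^s\cap(Y\setminus Y')\big)\le\theta\quad\text{for all }i\in[N],\ f\in\mathcal F_i.\tag7$$

Greedily select distinct players $i_1,i_2,\dots$ and sets $f_a\in\mathcal F_{i_a}$, subject to the requirement that
$$P_a=\{z\in f_a\cap Y: z\text{ lies in fewer than }2\Lambda\text{ of }f_1,\dots,f_{a-1}\}$$
has mass greater than $\theta$. Stop when no further selection is possible, say after $r$ selections. This construction does not involve $U_s$. Each user lies in at most $2\Lambda$ of the sets $P_a$, so $r\le2\Lambda\mathcal D(Y)/\theta$.

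With probability at least $1-r\beta\ge1-\delta/8$, all selected players satisfy (6). Assume they do. Let $X$ be the set of users in $Y$ who lie in at least $2\Lambda$ of $f_1,\dots,f_r$, and put $Y'=X\cap W^s$. The selected players are distinct, so each user in $Y'$ lies in more than $\Lambda$ of the sets $f_a\setminus E_{i_a}^s$. Therefore
$$\mathcal D(Y')\le\frac{r\eta}\Lambda\le\frac{2\eta}\theta\,\mathcal D(Y)=\sqrt\theta\,\mathcal D(Y).$$

For a selected player, the second part of (7) follows from (6) and $\eta\le\theta$. For any other player, the stopping rule gives $\mathcal D(f\cap(Y\setminus X))\le\theta$ for all $f\in\mathcal F_i$. This suffices because $W^s\cap(Y\setminus Y')\subseteq Y\setminus X$.

*Step 3: Two rounds.* Apply Step 2 with $s=1$ and $Y=\mathcal Z$ to obtain $Y_1$. Condition on $U_1$, and apply it with $s=2$ and $Y=Y_1$ to obtain $Y_2$. Then $\mathcal D(Y_2)\le\theta$. We have $E_i\supseteq E_i^s$ and $W\subseteq W^s$ for both values of $s$. Splitting $\mathcal Z$ into $\mathcal Z\setminus Y_1$, $Y_1\setminus Y_2$ and $Y_2$, we get that with probability at least $1-\delta/4$,
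$$\mathcal D\big((f\setminus E_i)\cap W\big)\le3\theta\qquad\text{for all }i\in[N],\ f\in\mathcal F_i.\tag8$$

*Step 4: The active set.* Condition on $U_1,U_2$. Since $\sum_i\mathcal D(E_i\cap W)\le\Lambda$, at most $\Lambda/\theta$ players have $\mathcal D(E_i\cap W)>\theta$. Each of them is left out of $A$ with probability at most $e^{-\theta m_0}\le\beta$. So with probability at least $1-\delta/8$,
$$\mathcal D(E_i\cap W)\le\theta\qquad\text{for all }i\notin A.\tag9$$

*Step 5: Crowding.* Keep $U_1,U_2$ fixed and let $z\notin W$. Each list $\mathcal C_i$ has at most $2R$ members. Hence $n(z;\mathbf g)$ is a sum of independent Bernoulli variables with total mean $\mu\ge\Lambda/(2R)\ge32T/(\theta\delta)$. In particular $\mu\ge2T$, and Chebyshev's inequality gives
$$\Pr\big(n(z;\mathbf g)<T\big)\le4/\mu\le\theta\delta/8 .$$
Integrating over $z$ and applying Markov's inequality, with probability at least $1-\delta/8$,
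$$\mathcal D\big(\{z\notin W:n(z;\mathbf g)<T\}\big)\le\theta.\tag{10}$$

With probability at least $1-\delta/2$, all of (8), (9) and (10) hold. They bound the left side of (5) by $5\theta=\epsilon/2$. ∎

### Proof of Lemma 2

*Step 1: Decomposition by payoff.* Rank the players of $A$ in decreasing order of $\pi_i(\mathbf g)$, starting from rank 1. The player of rank $r$ has payoff at most $1/r$. For $0\le\ell\le L$, let $A_\ell$ contain the players of rank less than $2^\ell$, so $A_0=\emptyset$. Let $A_{L+1}=A$.

For $\mathbf h\in\mathcal B_A(\mathbf g,k)$, let $\mathbf h^{(\ell)}$ agree with $\mathbf h$ on $A_\ell$ and with $\mathbf g$ elsewhere. Define
$$u_{\ell,\mathbf h}(z)=\phi(z;\mathbf h^{(\ell+1)})-\phi(z;\mathbf h^{(\ell)}),\qquad0\le\ell\le L .$$
These functions sum to $\phi(\cdot;\mathbf h)-\phi(\cdot;\mathbf g)$. By (2), $|u_{\ell,\mathbf h}|\le H(k)\le\ln(ek)$.

Let $\mathcal U_\ell$ consist of the positive and negative parts of $u_{\ell,\mathbf h}/\ln(ek)$, over all $\mathbf h$ in the ball. Its members take values in $[0,1]$.

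*Step 2: Means.* Pass from $\mathbf h^{(\ell)}$ to $\mathbf h^{(\ell+1)}$ one player at a time, and consider the moment when player $i$ switches. Let $n'$ be the number of other players who satisfy $z$ at that moment, and let $n''$ be the corresponding number under $\mathbf g$. At most $k-1$ other players have left $\mathbf g$, so $1+n''\le k+n'\le k(1+n')$. The switch therefore changes $\phi(z;\cdot)$ in absolute value by at most
$$\frac{\mathbf 1_{F(h_i)}(z)+\mathbf 1_{F(g_i)}(z)}{1+n'}\le k\big(w_i(z;h_i,\mathbf g_{-i})+w_i(z;\mathbf g)\big).$$
By stability, the right side has mean at most $k(2\pi_i(\mathbf g)+k\epsilon)$.

Since $i\in A\setminus A_\ell$, we have $\pi_i(\mathbf g)\le2^{-\ell}$. Since $\ell\le L$, we have $\epsilon\le2^{1-\ell}$. Summing over at most $k$ switches gives $\mathbb E|u_{\ell,\mathbf h}|\le k^2(2+2k)2^{-\ell}$. Thus every member of $\mathcal U_\ell$ has mean at most
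$$p_\ell=\min\{1,\,4k^32^{-\ell}\}.$$

*Step 3: Dimensions.* There are at most $(|A_{\ell+1}|+1)^k$ choices for the set of players in $A_{\ell+1}$ who deviate from $\mathbf g$. Given this set, $u_{\ell,\mathbf h}(z)$ is a fixed function of $z$ and of the deviators' indicators $\mathbf 1_{F(h_i)}(z)$.

Moreover, $\ln(|A_{\ell+1}|+1)=O(\kappa(\ell+1))$. This holds by definition for $\ell<L$ and by (4) for $\ell=L$. Claim A.2 now gives
$$\mathrm{Pdim}(\mathcal U_\ell)=O\big(\kappa k(\ell+1)\ln(ek)\big).$$

*Step 4: Summation.* Put
$$\eta_\ell=\frac\eta{4(\ell+1)^2\ln(ek)},\qquad\beta_\ell=\frac\delta{2^{\ell+1}k}.$$
We want all empirical means over $\mathcal U_\ell$ to be accurate to within $\eta_\ell$, except with probability $\beta_\ell$. This is automatic if $\eta_\ell\ge1$. Otherwise $\eta_\ell\le p_\ell$, because $\eta_\ell\le k\epsilon\le2k\,2^{-\ell}$. By Claim A.1(a), it then suffices to have
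$$O\left(\sqrt{p_\ell}\,(\ell+1)^5\cdot\frac{\kappa k\ln^3(ek)}{\eta^2}\right)$$
examples. With $a=\log_2(4k^3)$ and $s=\max\{0,\ell-a\}$,
$$\sqrt{p_\ell}\,(\ell+1)^5\le(a+1)^5\,2^{-s/2}(s+1)^5=O(\ln^5(ek)).$$
So the sample size in the lemma serves every $\ell$ when $C_1$ is large enough. The total failure probability is at most $\sum_\ell\beta_\ell\le\delta/k$. The total error is at most
$$\sum_{\ell=0}^L2\ln(ek)\,\eta_\ell\le\frac\eta2\cdot\frac{\pi^2}6\le\eta .\qquad∎$$

### Proof of Lemma 3

We have $m_j\le1+O(j^{10}2^{-j}\kappa/\epsilon^2)$. Since $\sum_jj^{10}2^{-j}$ converges and $J=O(L)$, the total sample size is $O(\kappa/\epsilon^2)$. Stage $j$ changes at most $k_j$ strategies, all in $A$, so $\mathbf g^0\in\mathcal B_A(\mathbf g,K)$.

Let $\mathcal G$ be the set of profiles that agree with $\mathbf g$ outside $A$. For $1\le j\le J$, write $\mathcal B_j=\mathcal B_A(\mathbf g^j,k_j)$ and
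$$\Psi_j(\mathbf h)=\Phi(\mathbf h)-\sum_{s=j}^J\lambda_s\,\rho(\mathbf h,\mathbf g^s).$$
We maintain two properties at the start of stage $j$:

- $(\mathrm a_j)$ $\Psi_j(\mathbf h)\le\Psi_j(\mathbf g^j)$ for all $\mathbf h\in\mathcal G\setminus\mathcal B_j$.
- $(\mathrm b_j)$ $\mathbf g^j$ is $k_j\epsilon$-stable on $A$.

*The first stage.* Property $(\mathrm b_J)$ holds because $k_J\epsilon\ge\Delta_J\ge H(k_J)\ge1$. For $(\mathrm a_J)$, let $r=\rho(\mathbf h,\mathbf g^J)>k_J$. The ratio $H(r)/r$ decreases in $r$, so (2) and (3) give
$$\Phi(\mathbf h)-\Phi(\mathbf g^J)\le H(r)\le r\,\frac{H(k_J)}{k_J}\le r\,\frac{\Delta_J}{k_J}=\lambda_Jr .$$

*The inductive step.* Condition on the earlier stages, and assume $(\mathrm a_j)$ and $(\mathrm b_j)$. The sample $\mathcal S_j$ is fresh, so Lemma 2 applies at $\mathbf g^j$ with $k=k_j$ and $\eta=\Delta_j/4\le k_j\epsilon$. Its conclusion fails with probability at most $\delta/k_j$.

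When the conclusion holds, the empirical objective is within $\eta$ of $\Psi_j$ throughout $\mathcal B_j$, up to one additive constant. Its maximizer $\mathbf g^{j-1}$ therefore satisfies
$$\Psi_j(\mathbf h)\le\Psi_j(\mathbf g^{j-1})+2\eta=\Psi_j(\mathbf g^{j-1})+\Delta_{j-1}\tag{11}$$
for all $\mathbf h\in\mathcal B_j$. Since $\mathbf g^j\in\mathcal B_j$, property $(\mathrm a_j)$ extends (11) to all of $\mathcal G$.

A unilateral deviation changes each Hamming distance by at most one. By (3), it changes the total cost by at most $\epsilon/2$. The deviator's gain equals the change in $\Phi$, so (11) implies that
$$\mathbf g^{j-1}\text{ is }(\Delta_{j-1}+\epsilon/2)\text{-stable on }A.\tag{12}$$

Suppose $j\ge2$. Then (12) gives $(\mathrm b_{j-1})$. For $\mathbf h\in\mathcal G\setminus\mathcal B_{j-1}$, (3) and (11) give
$$\Psi_{j-1}(\mathbf h)\le\Psi_j(\mathbf h)-\lambda_{j-1}k_{j-1}\le\Psi_j(\mathbf g^{j-1})=\Psi_{j-1}(\mathbf g^{j-1}),$$
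which is $(\mathrm a_{j-1})$.

For $j=1$, statement (12) says that $\mathbf g^0$ is $\epsilon$-stable on $A$. The probability that some stage fails is at most $\sum_j\delta/k_j\le\delta/2$. ∎

## B Additional claims and proofs

**Proof of Claim A.1.** For (a), apply Fact 1 with $\nu=p$ and $\alpha=\eta/(4p)\le1/4$. The error $\xi=|\mathbb E_{\mathcal S}u-\mathbb Eu|$ satisfies $\xi\le\alpha(3p+\xi)$, so $\xi\le4\alpha p=\eta$. The stated sample size suffices because $p\le p\ln(e/p)\le2\sqrt p$. For (b), take $\nu=\eta$ and $\alpha=1/2$. ∎

**Proof of Claim A.2.** Suppose $\mathcal U$ pseudo-shatters $m$ points. If $m<v$, the bound holds. Otherwise the Sauer–Shelah lemma gives $2^m\le Q(em/v)^{kv}$. The inequality $\ln(ex)\le x$ at $x=m/(2kv)$ yields $\ln(em/v)\le m/(2kv)+\ln(2k)$. Hence $m(\ln2-\frac12)\le\ln Q+kv\ln(2k)$, and $\ln2-\frac12>\frac16$. ∎

**Proof of Proposition 1.** Let the instance domain be $[d]$, and consider users with labels in $\{0,1\}$ and tolerance $0$. Let $\mathcal H_1=\{0,1\}^{[d]}$, and give each other player only the constant prediction $2$. Then $\pi_1$ is classification accuracy. In an $\epsilon$-PNE, the error of $h_1$ is within $\epsilon$ of the best in a class of VC dimension $d$.

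For $\epsilon,\delta$ below an absolute constant, achieving this with probability $1-\delta$ under every distribution requires $\Omega((d+\ln(1/\delta))/\epsilon^2)$ examples [3, Theorem 5.2]. That bound is proved by averaging over a fixed family of distributions, so it also covers randomized algorithms. ∎

**Proof of Proposition 2.** Let $n_x$ be the number of examples with instance $x$. For $x\in[q]$, let $s_x$ be the number of these with label 1 minus the number with label 0.

Either strategy of player 1 treats the two labels at $x\in[q]$ alike. So in an empirical PNE the owner of $x$ predicts a majority label, and satisfies $(n_x+|s_x|)/2$ examples there. Consequently, in every empirical PNE the empirical advantage of the broad strategy over the narrow one is
$$G=\frac1m\left(\sum_{x\in[q]}\Big(\frac34n_x-\frac14|s_x|\Big)-n_0\right).$$
If $G<0$, then player 1 uses the narrow strategy in every empirical PNE, although she could gain $2\epsilon$ on the population. It remains to bound $\Pr(G\ge0)$.

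Each $s_x$ is a sum of $m$ independent symmetric $\{-1,0,1\}$-valued variables. With $\mu=(1-b)m/q$, we have $\mathbb Es_x^2=\mu$ and $\mathbb Es_x^4\le\mu+3\mu^2$. Hölder's inequality and $m\ge q$ give
$$\mathbb E|s_x|\ge\frac{(\mathbb Es_x^2)^{3/2}}{(\mathbb Es_x^4)^{1/2}}\ge\frac\mu{\sqrt{1+3\mu}}\ge\frac{1-b}2\sqrt{\frac mq}.$$
Let $\tau=\frac1{14}\sqrt{q/m}$, so that $\tau\ge4\epsilon$. Since $1-b\ge4/7$,
$$\mathbb EG=2\epsilon-\frac q{4m}\,\mathbb E|s_1|\le2\epsilon-\tau\le-\tau/2 .$$

Adding one example changes the bracket in the definition of $G$ by $-1$, $1/2$ or $1$. Replacing one example therefore changes $G$ by at most $2/m$. The bounded differences inequality [8, Theorem 6.2] then gives $\Pr(G-\mathbb EG\ge a)\le e^{-ma^2/2}$ for $a>0$. Thus $\Pr(G\ge0)\le e^{-m\tau^2/8}=e^{-q/1568}$. ∎

## C Learning with better-response oracles

When $N$ is very large, the oracles may return many spurious improvements, and testing each one would make the sample grow with $\log N$. We test them in a bounded number of random groups instead. Since the payoffs sum to at most one, the other members of a given player's group are unlikely to do much harm by moving with her.

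We also truncate the potential so that its range does not depend on $N$. Set
$$M=\left\lceil\frac{16}\epsilon\right\rceil,\qquad r=\left\lfloor\frac{32H(M)}\epsilon\right\rfloor+1,\qquad\beta=\frac\delta{3r},\qquad Q=\left\lceil\frac{16H(M)}{\epsilon\beta}\right\rceil .$$
Let $\bar H(n)=H(\min\{n,M\})$ and $\bar\Phi(\mathbf h)=\mathbb E\,\bar H(n(z;\mathbf h))$. Below, $C_2$ is a sufficiently large constant.

> **Algorithm 3: Grouped better responses**
>
> Start from any profile $\mathbf h$. Run the following round at most $r$ times, and return the final profile.
>
> 1. Draw a fresh sample $\mathcal S$ of size $\lceil C_2(v+\ln(1/\beta))/\epsilon^2\rceil$. Each player $i$ asks her oracle for an empirical gain of $\epsilon/2$ at $\mathbf h$. Let $h_i'$ be the answer, or $h_i$ if there is none.
> 2. Give each player an independent uniform color in $[Q]$. For each color $c$ in use, obtain $\mathbf h^c$ from $\mathbf h$ by switching every player $i$ of that color to $h_i'$.
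> 3. Draw a fresh sample $\mathcal S'$ of size $\lceil C_2H(M)^2\ln(2Q/\beta)/\epsilon^2\rceil$. If $\bar\Phi^{\mathcal S'}(\mathbf h^c)-\bar\Phi^{\mathcal S'}(\mathbf h)\ge\epsilon/16$ for some $c$, replace $\mathbf h$ by one such $\mathbf h^c$. Otherwise stop.

**Proof of Theorem 2.** We have $H(M)=O(L)$, $r=O(L/\epsilon)$ and $\ln(2Q/\beta)=O(L+\ln(1/\delta))$. This gives the bounds on examples and oracle calls. At most $N$ colors are in use, so the running time is polynomial, counting the evaluation of a strategy at a point as one step.

Fix a round and condition on the past. By Hoeffding's inequality [12] and a union bound over the colors, all differences tested in step 3 are accurate to within $\epsilon/32$, except with probability $\beta$. In that event any accepted move raises $\bar\Phi$ by at least $\epsilon/32$.

Suppose that $\mathbf h$ is not an $\epsilon$-PNE, and fix one player $i$ who can gain more than $\epsilon$. By Claims A.2 and A.1(a), her empirical payoffs on $\mathcal S$ against $\mathbf h_{-i}$ are all accurate to within $\epsilon/8$, except with probability $\beta$. Her oracle then returns a strategy, and its true gain is at least $\epsilon/4$. Let $\tilde{\mathbf h}=(h_i',\mathbf h_{-i})$. The increments of $H$ and $\bar H$ differ by at most $1/M$, so
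$$\bar\Phi(\tilde{\mathbf h})-\bar\Phi(\mathbf h)\ge\frac\epsilon4-\frac1M\ge\frac{3\epsilon}{16}.$$

Let $c$ be the color of $i$, and write $n(z)=n(z;\tilde{\mathbf h})$. Let $b(z)$ count the other players of color $c$ who satisfy $z$ under $\tilde{\mathbf h}$. Then $n(z;\mathbf h^c)\ge n(z)-b(z)$. The function $\bar H$ is nondecreasing and concave with $\bar H(0)=0$, so $\bar H(n-b)\ge(1-b/n)\bar H(n)$ for $n\ge1$. Hence
$$\bar\Phi(\tilde{\mathbf h})-\bar\Phi(\mathbf h^c)\le H(M)\,\mathbb E_z\left[\frac{b(z)}{\max\{1,n(z)\}}\right].$$
The right side is nonnegative, and its mean over the coloring is at most $H(M)/Q$. By Markov's inequality it exceeds $\epsilon/16$ with probability at most $\beta$. Otherwise $\bar\Phi(\mathbf h^c)-\bar\Phi(\mathbf h)\ge\epsilon/8$, so color $c$ passes the test and the algorithm does not stop in this round.

With probability at least $1-3r\beta=1-\delta$, none of these exceptional events occurs in any round. Since $0\le\bar\Phi\le H(M)<r\epsilon/32$, fewer than $r$ moves are accepted. The algorithm therefore stops in step 3 of some round, and the profile at which it stops is an $\epsilon$-PNE. ∎
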